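# Computational hardness within stable thermal and gapped phases of matter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local observables can be learned efficiently throughout any phase of Gibbs states with exponentially decaying correlations. We consider the question, left open by Onorati, Rouzé, Stilck França and Watson, of whether the training data are ever needed. We show that they are, even when the phase is stable under all weak local perturbations.

We construct classical Hamiltonians on the three-dimensional cubic lattice, with bounded finite-range couplings and at fixed temperature, whose Gibbs states retain exponential decay of correlations under every sufficiently weak quantum perturbation. The allowed strength per site is independent of the system size. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm estimates single-qubit observables to constant precision anywhere in these phases. After measuring a single copy of the state, a classical algorithm can predict every local observable throughout the phase.

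We prove the same hardness for ground states of two-dimensional Hamiltonians with a stable spectral gap. For thermal states, our construction has no planar analogue: a stable two-dimensional phase around a commuting Hamiltonian can be predicted without data.

To prove hardness, we store the bits of a strong probabilistically checkable proof in deconfined lattice gauge fields, where perturbations can detect them only along a sparse set of lines.

## I. Introduction

Predicting the equilibrium properties of a lattice system from its Hamiltonian is a basic task of many-body physics, and it is intractable in the worst case [Bar82]. Experimental data can help. Samples from a gapped phase allow a classical computer to predict local observables elsewhere in that phase [HKT+22, LHT+24]. Onorati, Rouzé, Stilck França and Watson extended this to thermal phases with exponential decay of correlations [ORSW23]. On $n$ sites, their algorithm reaches precision $\epsilon$ from $\operatorname{polylog}(n)\,e^{\operatorname{polylog}(1/\epsilon)}$ samples.

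Such a theorem gives a computational advantage only if the same predictions are hard to make from the Hamiltonian alone. For thermal phases, this is posed as an open problem in [ORSW23, Appendix E].

There are good reasons for doubt. Decay of correlations is the usual route to efficient algorithms [Wei06, BK19]. Moreover, the free energy per site of any lattice model can be approximated by cutting the lattice into boxes. A hard instance must therefore turn on free energy differences that are negligible compared with the volume, and one expects an arbitrarily weak field to override them. On this view, hardness belongs to phase boundaries and disappears once the couplings are allowed small errors.

**Hardness in the interior of a phase.** We show that this expectation is false. Our Hamiltonians encode NP-hard problems in single-qubit expectation values. Both the encoded answer and the decay of correlations survive when an adversary adds a perturbation of constant strength at every site. The perturbation need not commute with the Hamiltonian or respect any symmetry. One copy of the Gibbs state removes the difficulty.

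**The role of the dimension.** The construction needs defects that form closed loops, which is why it lives in three dimensions. At zero temperature point defects suffice, and we obtain hard, stably gapped Hamiltonians in two dimensions. At positive temperature in two dimensions, we show that a stable commuting Hamiltonian determines its Gibbs state locally.

## II. Summary of main results

We work on $\Lambda=\{0,\dots,L\}^D$, with $n=|\Lambda|$ sites and a fixed number $q$ of qubits per site. Distances are in the maximum norm. A set is connected if its sites can be joined within it by steps of length one.

A local Hamiltonian is a sum $H=\sum_jh_j$, where $\|h_j\|\le h$ and $h_j$ is supported within distance $r_0$ of $j$. It is *commuting* if its terms commute, and *classical* if they are diagonal. The temperature is fixed and absorbed into $H$, so the Gibbs state is $\sigma(H)=e^{-H}/\operatorname{tr}e^{-H}$. Constants never depend on $n$.

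### A. Stable phases

We use the decay condition of [ORSW23]. A state $\sigma$ is *$(C,\nu)$-clustering* if all observables $O_A,O_B$ on arbitrary regions $A,B$ satisfy

$$|\operatorname{Cov}_\sigma(O_A,O_B)|\le C\min\{|A|,|B|\}\,\|O_A\|\,\|O_B\|\,e^{-\nu\operatorname{dist}(A,B)}.\tag{1}$$

**Definition II.1 (Stability).** A perturbation $V=\sum_XV_X$ is *$\delta$-weak* if $X$ ranges over connected sets, and $V_X$ is a Hermitian operator on $X$ with $\|V_X\|\le\delta^{|X|}$.

- $H$ is *$(\delta,C,\nu)$-stable* if $\sigma(H+V)$ is $(C,\nu)$-clustering for every $\delta$-weak $V$.
- $H$ is *$(\delta,\Delta)$-stably gapped* if $H+V$ has a unique ground state and gap at least $\Delta$ for every $\delta$-weak $V$.

Weak perturbations include all finite-range interactions of sufficiently small constant strength, and in particular small changes of temperature. The first notion is a version of the stable clustering of Ma, Khemani and Sang [MKS25].

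A *phase around $H$* is a family $H(x)=H+\sum_lx_lV_l$, with $x_l\in[-1,1]$, whose Gibbs states satisfy (1) with common constants. The $V_l$ have bounded norm and diameter, boundedly many meet each site, and they need not commute. This is the setting of [ORSW23]. If $H$ is stable, any sufficiently small $V_l$ define such a phase. The task is to predict

$$f_O(x)=\operatorname{tr}[O\,\sigma(H(x))]$$

for local observables $O$, meaning those of bounded diameter and norm at most one.

Stability makes almost all of these predictions easy, so any hardness must be confined to a vanishing fraction of the lattice.

**Proposition II.2.** Let $H$ be a stable local Hamiltonian in any dimension, and let $O_j$ be a local observable around each site $j$. For fixed $\epsilon>0$, one can compute in time $\mathcal O(n)$ numbers $o_j$ with $\sum_j|o_j-\operatorname{tr}[O_j\sigma(H)]|\le\epsilon n$.

### B. Hardness of prediction within thermal phases

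Our main result is the following. We write $\mathsf Z_e$ for the diagonal Pauli operator on qubit $e$.

**Theorem II.3 (Hard stable thermal phases).** There are constants $\delta,C,\nu>0$ and a family $\mathcal F$ of classical local Hamiltonians in $D=3$, all $(\delta,C,\nu)$-stable, with the following properties.

(i) *Without data.* Suppose that a randomised polynomial-time algorithm, given $H\in\mathcal F$ and a qubit $e$, returns with probability $2/3$ a number within $1/2$ of $\operatorname{tr}[\mathsf Z_e\,\sigma(H+V)]$ for some $\delta$-weak $V$. Then $\mathsf{NP}=\mathsf{RP}$. If a quantum algorithm does so, then $\mathsf{NP}\subseteq\mathsf{BQP}$.

(ii) *With one copy.* Given $H\in\mathcal F$, measure one copy of $\sigma(H+V)$ in the computational basis, where $V$ is $\delta$-weak and may be unknown. With probability $1-e^{-\Omega(L)}$, polynomial-time processing of the outcome enables a classical algorithm to compute $f_O(x)$ to precision $\epsilon$ in time $e^{\operatorname{polylog}(1/\epsilon)}$. This holds for all local $O$, all $\epsilon$, and all $x$ in any phase around $H$.

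In (i), the algorithm may choose whichever perturbation it finds easiest. Spreading the $q$ qubits of each site over a small cube gives the same theorem with one qubit per site and different constants.

**Proof ideas:** We start from a formula with a unique solution, in which changing $k$ bits of the solution violates $\Omega(k)$ clauses. Solving such formulas is hard [Par20].

To lay the formula out on a lattice, we store each bit as the holonomy of a $\mathbb Z_2$ gauge field across a thick slab. Gauge fluctuations hide this bit from local operators. Each slab is pinched to unit thickness along a bounded number of lines, where the bit becomes visible and the clauses are tested.

Changing $k$ bits then costs energy $\Omega(kL)$. A weak perturbation can recover only a small multiple of $kL$, because it sees the bits only near the lines. A Peierls argument controls the flux loops, and exchanging clusters between two replicas gives (1). The proofs are in Appendices B to D.

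### C. Beyond thermal states: gapped ground states

**Theorem II.4 (Hard stable gapped phases).** There are constants $\delta,\Delta>0$ and a family of commuting projector Hamiltonians in $D=2$, all $(\delta,\Delta)$-stably gapped, for which Theorem II.3(i) holds with the ground state of $H+V$ in place of the Gibbs state.

The dimension is optimal, since gapped chains can be solved in polynomial time [LVV15]. Quantum terms are also necessary: stably gapped classical Hamiltonians are easy in every dimension (Remark E.3). For stable classical systems, positive temperature is therefore harder than zero temperature.

**Proof ideas:** We take one layer of the thermal construction and enforce gauge invariance energetically. The resulting Hamiltonian violates the local topological order condition used in stability theorems. However, it dominates a multiple of a second Hamiltonian, defined using the solution, which satisfies that condition. Stability transfers from the second Hamiltonian to the first (Appendix E).

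### D. Thermal phases in two dimensions

Let $B_R$ denote the ball of radius $R$ around a given site, and let $H_B$ be the sum of the terms supported in $B$. Subscripts on states denote marginals.

**Theorem II.5 (No data are needed in two dimensions).** Let $D=2$, and let $H$ be commuting and $(\delta,C,\nu)$-stable. There is a constant $R_0$ such that, around every site and for all $R\ge R_0$,

$$\big\|\sigma(H)_{B_R}-\sigma(H_{B_{4R}})_{B_R}\big\|_1\le3e^{-\nu R/4}.$$

Consequently, in any phase around $H$, one can compute $f_O(x)$ to precision $\epsilon$ in time $e^{\operatorname{polylog}(1/\epsilon)}$ without samples.

**Proof ideas:** In the plane, exponential decay can outweigh the dimension of the boundary of a square. This yields a weak transportation cost inequality. We apply it to the log-likelihood ratio of the two states, which is a Lipschitz observable on the boundary (Appendix F).

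## III. Comparison to previous work

### A. Classical literature

Hardness results for lattice spin glasses [Bar82] and for spin systems on general graphs [Sly10] carry no promise of decaying correlations. In the other direction, spatial mixing and Pirogov–Sinai theory give efficient algorithms [Wei06, HPR20].

Bilu and Linial asked whether instances that are stable under perturbation are easy [BL12]. Friggstad, Khodamoradi and Salavatipour showed that they are for $k$-means in fixed dimension [FKS19]. They also formulated the hardness hypothesis that we use, which Paradise proved [Par20]. Our contribution is to carry that hardness to a lattice of fixed dimension while keeping stability.

The gauge theory is Wegner's [Weg71], and the stability of its deconfined phase goes back to [FS79, MM79]. Our replica exchange is related to the swapping argument of Adhikari and Cao [AC22]. Theorem II.5 is in the spirit of [MOS94], which starts from the assumption that boundary conditions have little influence. Here that property is the conclusion.

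### B. Previous work on the stability of quantum phases

Stable thermal phases are obtained by cluster expansion in [PST26], where the expansion also gives a polynomial-time algorithm. Fast mixing holds along strongly clustering paths of commuting Gibbs states that contain a product state [YK26]. Theorem II.3 shows that stability alone does not give such algorithms, unless $\mathsf{NP}=\mathsf{RP}$.

High-temperature Gibbs states are mixtures of product states [BLMT24], and [KYL26] exploits such a classical representation. Appendix C applies this idea to weak perturbations of a classical Hamiltonian at any fixed temperature.

For ground states, we use surface code boundaries [BK98] and the stability theory of [BH11, MZ13]. That theory assumes local topological order, which makes local observables easy to compute.

### C. Previous work on learning observables in phases of matter

The closest results are the hardness propositions of [HKT+22, LHT+24]. They treat two-dimensional gapped ground states in a specially chosen family of Hamiltonians. They cover neither positive temperature nor perturbations outside that family. To our knowledge, no hardness result was known under (1) at fixed temperature, or under either stability condition of Definition II.1.

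## IV. Discussion and Conclusions

**Learning phases of matter.** Under standard complexity assumptions, data give a superpolynomial advantage in thermal phases, and the advantage needs no fine-tuning of the couplings. For stable phases around commuting Hamiltonians, it first appears in three dimensions.

**Decay of correlations.** Our Gibbs states cannot be prepared in quantum polynomial time unless $\mathsf{NP}\subseteq\mathsf{BQP}$, although they are stably clustering and exactly Markovian. The clustering assumption on all subregions in [BK19] therefore cannot be replaced by stable clustering of the whole system. Unconditionally, neither form of stability implies that local observables are determined by nearby couplings (Remark D.6).

**Open problems.** Theorem II.5 leaves open the planar phases that contain no stable commuting Hamiltonian. Our constants come from a PCP construction and are far from experimental values. We also do not know whether prediction in a stable thermal phase can be $\mathsf{BQP}$-hard.

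# Supplemental Material

## Appendix A: Preliminaries

For a state $\tau$ we write $\langle O\rangle_\tau=\operatorname{tr}[O\tau]$. The relative entropy is $D(\cdot\|\cdot)$. Since $\log\operatorname{tr}e^{-H}$ is 1-Lipschitz in $H$,

$$\big|D(\tau\|\sigma(H))-D(\tau\|\sigma(H'))\big|\le2\|H-H'\|.\tag{A1}$$

**Lemma A.1 (Local response).** Let $H$ be a local Hamiltonian with a clustering Gibbs state. Let $O,Y$ be observables whose supports have diameter at most $k$ and are at distance $r$. Then, for a constant $c$ that may depend on $k$,

$$\Big|\partial_t\langle O\rangle_{\sigma(H+tY)}\big|_{t=0}\Big|\le c\,\|O\|\,\|Y\|\,e^{-r/c}.$$

*Proof.* By quantum belief propagation [ORSW23, Appendix C], the derivative is $-\operatorname{Cov}_{\sigma(H)}(O,\Phi_H(Y))$, with $\|\Phi_H(Y)\|\le\|Y\|$. Moreover, $\Phi_H(Y)$ is within $c'\|Y\|e^{-s/c'}$ of an observable of norm at most $\|Y\|$ supported within distance $s$ of $Y$. Take $s=r/2$ and apply (1). ∎

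**Lemma A.2.** Let $H$ be stable and $\sigma=\sigma(H)$. For each $k$ there is $c_k>0$ such that, for all states $\tau$ and disjoint boxes $Q_i$ with at most $k$ sites per side,

$$D(\tau\|\sigma)\ge c_k\sum_i\|\tau_{Q_i}-\sigma_{Q_i}\|_1^2.$$

*Proof.* Put $\Delta_i=\|\tau_{Q_i}-\sigma_{Q_i}\|_1$. Choose observables $Y_i$ on $Q_i$, of norm one, with $\langle Y_i\rangle_\tau-\langle Y_i\rangle_\sigma=\Delta_i$. Let $Y=\sum_i\Delta_iY_i$ and $F(t)=\log\operatorname{tr}e^{-H+tY}$.

For $0\le t\le\delta^{k^D}/2$, the perturbation $tY$ is $\delta$-weak. Lemma A.1 then gives $F''(t)\le c\sum_i\Delta_i^2$. Positivity of $D(\tau\|\sigma(H-tY))$ yields

$$D(\tau\|\sigma)\ge t\langle Y\rangle_\tau-F(t)+F(0)\ge(t-ct^2/2)\sum_i\Delta_i^2.$$

Take $t$ to be a small constant. ∎

*Proof of Proposition II.2.* Cut $\Lambda$ into boxes of side $R$, and let $\tau$ be the Gibbs state without the terms that cross the cuts. By (A1), $D(\tau\|\sigma(H))=\mathcal O(n/R)$. Enclose each $O_j$ in a ball of fixed radius, and split these balls into boundedly many disjoint families. Lemma A.2 and Cauchy–Schwarz show that the numbers $o_j=\langle O_j\rangle_\tau$ have total error $\mathcal O(n/\sqrt R)$. A constant $R$ therefore suffices. ∎

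**Lemma A.3 (From one point to the whole phase).** Let $H$ be commuting. Suppose that the marginals of $\sigma(H)$ on balls of radius $r$ can be computed to trace-norm error $e^{-r'}$ in time $e^{\operatorname{poly}(r,r')}$. Then, in any phase around $H$, one can compute $f_O(x)$ to precision $\epsilon$ in time $e^{\operatorname{polylog}(1/\epsilon)}$.

*Proof.* Scale to zero all coordinates $x_l$ whose terms are farther than $r$ from $O$. This path stays in the phase. By Lemma A.1, it changes $f_O$ by at most $\epsilon/2$ for some $r=\mathcal O(\log(1/\epsilon))$.

Let $V'$ be the remaining perturbation, and let $H'$ be the sum of the terms of $H$ that meet its support. Since $H-H'$ commutes with $H'$ and $V'$,

$$\langle O\rangle_{\sigma(H+V')}=\frac{\langle GO\rangle_{\sigma(H)}}{\langle G\rangle_{\sigma(H)}},\qquad G=e^{H'}e^{-H'-V'}.$$

The operator $G$ acts on a ball of radius $\mathcal O(r)$ and has norm $e^{\mathcal O(r^D)}$. The denominator is at least $e^{-\|V'\|}$. It thus suffices to know the marginal on that ball to error $\epsilon\,e^{-\mathcal O(r^D)}$. ∎

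## Appendix B: The hard Hamiltonians

### 1. Rigid formulas

**Definition B.1.** A CNF formula is *$b$-bounded* if each clause has at most $b$ variables and each variable occurs in at most $b$ clauses. It is *$(\alpha,b)$-rigid* if, in addition, it has a solution $z^*$ and every assignment $z$ violates at least $\alpha|z-z^*|$ clauses. Here $|\cdot|$ is the Hamming weight.

**Theorem B.2** ([Par20], proving [FKS19, Hypothesis 1]). There are constants $\alpha>0$ and $b$, and a randomised polynomial-time map from SAT instances to $b$-bounded formulas, with the following properties. Unsatisfiable instances are mapped to unsatisfiable formulas. Satisfiable instances are mapped to $(\alpha,b)$-rigid formulas with at least inverse polynomial probability.

The randomness enforces uniqueness of the solution [VV86]. These references call rigid formulas "stable", and compare the fraction of violated clauses with the fraction of wrong variables. Their form implies ours, because a uniquely satisfiable formula has at most $b$ times as many variables as clauses.

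Fix a $b$-bounded formula $\varphi$, with variables $i$ and clauses $c$ numbered within $\{1,\dots,m\}$. Introduce a *logical bit* $z_i$ for each variable and a logical bit $z_{(i,c)}$ for each incidence $i\in c$. To each incidence attach a *test*, which passes if $z_{(i,c)}=z_i$ and the bits $(z_{(i',c)})_{i'\in c}$ satisfy $c$. Each logical bit enters at most $b$ tests. Let $E(z)$ count the failed tests.

Suppose that $\varphi$ is rigid, and extend $z^*$ by $z^*_{(i,c)}=z_i^*$. Every clause violated by the variable bits has a failed test, so at most $E(z)/\alpha$ variable bits are wrong. If an incidence bit is wrong, then its test fails or its variable is wrong. Hence

$$E(z)\ge\alpha_1|z-z^*|,\qquad\alpha_1=\frac{\alpha}{\alpha+b+1}.\tag{B1}$$

### 2. Slabs and ports

Take any integer $\ell>m$, and let $L=\ell^2$ and $\Lambda=\{0,\dots,L\}^3$. Each logical bit $v$ receives a *slab*. This is its own copy of the cubical complex with vertices

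$$(p,y,t)\in\{0,\dots,L\}\times\{0,\dots,\ell\}\times\{0,\dots,L\},$$

together with a set $P$ of at most $b$ marked values of $p$. We place the slabs in $\Lambda$ as follows.

- For $v=i$, the vertex $(p,y,t)$ sits at site $(i\ell+y,\,p,\,t)$, and $P=\{c\ell:c\ni i\}$.
- For $v=(i,c)$, it sits at site $(p,\,c\ell+y,\,t)$, and $P=\{i'\ell:i'\in c\}$.

Different slabs may occupy the same sites, but they share no vertices, edges or plaquettes.

A vertex is *grounded* if $y\in\{0,\ell\}$ or $p\in P$. For $p\in P$, the edge from $(p,0,t)$ to $(p,1,t)$ is a *port*. Every other edge with two grounded endpoints is *frozen*.

Each unfrozen edge carries a qubit, stored at the site of its lower endpoint. Thus $q=6(b+1)$ qubits per site suffice, and unused qubits are *idle*. Note that edges stored at sites at distance at least two have no common endpoint.

A *configuration* $a$ assigns an element of $\mathbb F_2$ to each edge, with zero on frozen edges. Its *flux* $\mathrm da$ is the set of plaquettes around which $a$ sums to one. It is *flat* if it has no flux.

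For each incidence $(i,c)$, the sites $(i\ell,c\ell,t)$ form a *test line*. Each of these sites stores one port for every logical bit in the test $(i,c)$. Let $T(a)$ count the sites, over all test lines, whose ports fail the corresponding test. The Hamiltonian is

$$H_\varphi(a)=J\,|\mathrm da|+T(a),\tag{B2}$$

where $J$ is a constant chosen in Appendix D. Its terms have diameter at most one, and it can be written down in time $\operatorname{poly}(\ell)$.

A *gauge function* $\phi$ is an $\mathbb F_2$-valued function on vertices that vanishes on grounded vertices. Let $\mathrm d\phi$ assign to each edge the sum of $\phi$ over its endpoints. The map $a\mapsto a+\mathrm d\phi$ preserves the flux and the ports, and hence preserves $H_\varphi$. Finally, let $\xi_v$ be the flat configuration that equals one exactly on the edges from $y=0$ to $y=1$ in slab $v$.

### 3. Geometry of a slab

In this appendix and Appendix D, the sides of a box are measured in edges.

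**Lemma B.3.** Parts (a) and (b) hold both in a slab and in a single layer $t=\text{const}$.

(a) Every flat configuration is uniquely $z\xi_v+\mathrm d\phi$, with $z\in\mathbb F_2$ and $\phi$ a gauge function. All its ports equal $z$.

(b) Let $Q$ be a box with sides less than $\ell$. If a configuration $s$ has no flux in $Q$ and vanishes on the ports in $Q$, then $s=\mathrm d\phi$ on $Q$ for some gauge function $\phi$.

(c) In a layer, let $w$ be flat and supported in a rectangle $Q_0$ that misses some column $p=\text{const}$. Then $w=\mathrm d\phi$ for a gauge function supported in $Q_0$.

*Proof.* On a box, a flat configuration equals $\mathrm d\psi$ for a function $\psi$ on the vertices, unique up to a constant.

(a) The frozen edges force $\psi$ to be constant on $\{y=0\}$, and constant on the remaining grounded vertices. Normalise the second constant to zero and call the first $z$.

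(b) The box meets at most one of the planes $y=0,\ell$ and at most one plane $p\in P$. Its grounded vertices are therefore connected by edges that are frozen or are ports. Since $s$ vanishes on these edges, we can normalise $\psi$ to vanish on those vertices.

(c) Apply (a). Summing along a column that misses $Q_0$ gives $z=0$. Each vertex outside $Q_0$ is joined to $y=0$ or $y=\ell$ by a path in its column that avoids $Q_0$, so $\phi$ vanishes there. ∎

A set of plaquettes is *closed* if it contains an even number of faces of every unit cube, and no plaquette whose four edges are frozen. Every flux is closed. Two plaquettes are *adjacent* if they are faces of a common cube. A *contour* is a nonempty closed set that is connected under adjacency. The components of $\mathrm da$ are contours, and we denote their family by $\Gamma(a)$.

For each contour $\gamma$, fix one of its vertices and let $Q_\gamma\subseteq\Lambda$ be the ball of radius $|\gamma|+1$ around it.

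**Lemma B.4 (Filling).** For each contour $\gamma$ there is a configuration $s_\gamma$ in its slab with $\mathrm ds_\gamma=\gamma$, whose nonzero edges are stored in $Q_\gamma$. At most $5b|\gamma|$ of these edges are ports.

*Proof.* In the layer $t=0$, any plaquette can be joined to the side $p=0$ by a dual path that crosses no frozen edge: descend to the row between $y=0$ and $y=1$, and follow that row. Flipping the crossed edges changes the flux of this plaquette alone. Hence some configuration $w_0$ of the layer has the flux prescribed there by $\gamma$.

Set $s=0$ on edges in the $t$ direction. For an edge $e$ of a layer, put

$$s(e,t)=w_0(e)+\sum_{t'<t}\mathbf 1\big[e\times[t',t'+1]\in\gamma\big].$$

This vanishes on frozen edges. Its flux agrees with $\gamma$ between layers by construction, and within layers because $\gamma$ is closed. If $|\gamma|\ge L$, then $Q_\gamma=\Lambda$ and we take $s_\gamma=s$.

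Otherwise, the bounding box $Q_0\times[t_-,t_+]$ of $\gamma$ has sides at most $|\gamma|<L$. Reflecting $t$ if necessary, assume $t_->0$ and take $w_0=0$. Then $s$ is supported in $Q_0\times[t_-,L]$. On all layers $t>t_+$, if there are any, it equals a single flat configuration $w$. Write $w=\mathrm d\phi$ by Lemma B.3(c). Then $s_\gamma=s+\mathrm d(\phi\,\mathbf 1_{t>t_+})$ is supported in $Q_0\times[t_-,t_++1]$, which lies within $Q_\gamma$.

Finally, $Q_\gamma$ meets each of the at most $b$ port lines of the slab in at most $2|\gamma|+3\le5|\gamma|$ sites. ∎

Fix these fillings. By Lemma B.3(a), the formula

$$a=\sum_vz_v\xi_v+\sum_{\gamma\in\Gamma}s_\gamma+\mathrm d\phi\tag{B3}$$

is a bijection between configurations and triples $(z,\Gamma,\phi)$, where $\Gamma$ is a family of pairwise non-adjacent contours. We call $z$ the *sector* of $a$. A site is *covered* if it lies in $Q_\gamma$ for some $\gamma\in\Gamma$. At an uncovered site, a port of slab $v$ equals $z_v$.

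We fix a constant $\lambda=\lambda(b)$ such that any given site lies in at most $\lambda^k$ connected sets of size $k$, and lies in $Q_\gamma$ for at most $\lambda^k$ contours of size $k$. It exists by the usual count of connected subsets in a graph of bounded degree.

## Appendix C: Weak quantum perturbations of classical Hamiltonians

Here we reduce quantum perturbations to classical ones.

**Proposition C.1.** Let $H$ be a classical Hamiltonian in $D=3$ whose terms have diameter at most one. Suppose that the terms meeting any site have total norm at most $g$. For every $\eta\in(0,1/2)$ there is $\delta=\delta(\eta,g,q)>0$ such that, for every $\delta$-weak $V$,

$$\sigma(H+V)\propto\sum_{a,u}e^{-H(a)-\sum_XU_X(a,u)}\bigotimes_{j\in\Lambda}\pi(a_j,u_j).\tag{C1}$$

Here $a_j$ is a basis state, $u_j$ ranges over a fixed finite set, and $\pi(a_j,u_j)$ is a state with $\langle a_j|\pi(a_j,u_j)|a_j\rangle\ge1-\eta$. The sets $X$ are connected. Each $U_X$ is real, depends only on the variables in $X$, and satisfies $|U_X|\le\eta^{|X|}$.

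*Proof.* **One site.** Put $\chi=2^q$ and let $0<\mu\le\eta$. Let $u$ be uniformly distributed over the non-identity Pauli strings, with both signs. Define

$$\pi(a,u)=(1-\mu)|a\rangle\langle a|+\mu\frac{I+u}{\chi},\qquad\Theta(a,u)=|a\rangle\langle a|+\Theta'(a)+\Theta''(u),$$

where

$$\Theta'(a)=\frac{\mu}{1-\mu}\Big(|a\rangle\langle a|-\frac I\chi\Big),\qquad\Theta''(u)=\frac{\chi^2-1}{\mu\chi}\,u\;\mathbf 1[u\text{ is not diagonal}].$$

Every operator $O$ on the site satisfies

$$O=\sum_a\mathbb E_u\operatorname{tr}[O\,\Theta(a,u)]\,\pi(a,u).$$

Indeed, the first two parts of $\Theta$ reproduce the diagonal of $O$, and $\Theta''$ reproduces the Pauli expansion of its off-diagonal part. Hence $e^{-H-V}$ is a combination of the product states in (C1), with coefficients proportional to

$$w(a,u)=\operatorname{tr}\Big[e^{-H-V}\bigotimes_j\Theta(a_j,u_j)\Big].$$

**Polymer expansion.** Write $e^{-H-V}=\sum_{Y\subseteq\Lambda}G_Y$, where

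$$G_Y=\sum_{Y'\subseteq Y}(-1)^{|Y\setminus Y'|}\exp\Big(-H-\sum_{X\subseteq Y'}V_X\Big).$$

The operator $G_Y$ is Hermitian and is diagonal outside $Y$, so $\Theta''$ contributes nothing there. Expanding the other two parts of $\Theta$ outside $Y$ gives $w=e^{-H(a)}\sum_{M\subseteq\Lambda}\zeta_M$, with real weights

$$\zeta_M=e^{H(a)}\sum_{Y\subseteq M}\operatorname{tr}\Big[G_Y\big(\Theta_Y\otimes\Theta'_{M\setminus Y}\otimes|a\rangle\langle a|_{M^c}\big)\Big].$$

Restrict to the subspace where $M^c$ is in the basis state $a$. There, $H-H(a)$ has norm at most $2g|M|$ and is a sum of operators on the separate components of $M$. Each $V_X$ with $X\subseteq M$ also acts on a single component. Thus $\zeta_M$ is the product of the weights of the components of $M$, and depends only on variables within distance one of $M$.

By inclusion–exclusion, $G_Y$ consists of those terms of the Dyson series in which the supports of the $V_X$ have union $Y$. On the same subspace, for small $\delta$,

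$$e^{H(a)}\|G_Y\|\le e^{2g|M|}\,\delta^{|Y|/2}\exp\Big(\sum_{X\subseteq Y}\delta^{|X|/2}\Big)\le e^{2g|M|}(e\sqrt\delta)^{|Y|}.$$

Since $\|\Theta'\|_1\le4\mu$ and $\|\Theta\|_1\le3+\chi^2/\mu$, we obtain

$$|\zeta_M|\le\Big[e^{2g}\big(4\mu+e\sqrt\delta\,(3+\chi^2/\mu)\big)\Big]^{|M|}.$$

The bracket can be made arbitrarily small by choosing first $\mu$ and then $\delta$.

**Taking the logarithm.** We use the theorem of Kotecký and Preiss [KP86] in the following form. Write $M\nsim M'$ if the connected sets $M,M'$ have connected union. Suppose that, for some $\kappa_0\ge0$ and all connected $M$,

$$\sum_{M'\nsim M}|\zeta_{M'}|\,e^{(1+\kappa_0)|M'|}\le|M|.$$

Then $\sum_{M\subseteq\Lambda}\zeta_M=\exp\sum_{\mathcal C}\Psi(\mathcal C)$, where $\mathcal C$ ranges over families of connected sets with connected union. Each $\Psi(\mathcal C)$ is real and depends only on the weights in $\mathcal C$. For every site $j$,

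$$\sum_{\mathcal C:\,\operatorname{dist}(j,\cup\mathcal C)\le1}|\Psi(\mathcal C)|\,e^{\kappa_0|\cup\mathcal C|}\le1.$$

Choose $\mu$ and $\delta$ so that the hypothesis holds with $\kappa_0=27\log(1/\eta)$. Let $-U_X$ be the sum of $\Psi(\mathcal C)$ over those $\mathcal C$ for which $X$ is the set of sites within distance one of $\cup\mathcal C$. Since $|X|\le27|\cup\mathcal C|$, we have $|U_X|\le\eta^{|X|}$. ∎

## Appendix D: Stability and hardness in three dimensions

We now prove the following detailed form of Theorem II.3.

**Theorem D.1.** For all $\alpha,b$ there are $J,\delta,\nu,\ell_0>0$ with the following property. Let $\varphi$ be $(\alpha,b)$-rigid, let $\ell\ge\max\{m+1,\ell_0\}$, and let $\sigma=\sigma(H_\varphi+V)$ for a $\delta$-weak $V$. Then:

1. $\sigma$ is $(6,\nu)$-clustering.
2. Every port $e$ of slab $v$ satisfies $(-1)^{z_v^*}\langle\mathsf Z_e\rangle_\sigma\ge0.9$.
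3. From one computational-basis measurement of $\sigma$, majority votes recover $z^*$ with probability $1-e^{-\Omega(L)}$.
4. Given $z^*$, the marginals of $\sigma(H_\varphi)$ satisfy the hypothesis of Lemma A.3.

We choose the constants in the following order. First set

$$\theta=\frac{\alpha_1}{8b},\qquad\kappa=\frac{\alpha_1}{12b},\qquad\nu=\frac\theta4.$$

Next take $\eta$ sufficiently small in terms of $\alpha$ and $b$, and put $J=10b+2+\lceil\log(1/\eta)\rceil$. Then take $\delta$ from Proposition C.1, and finally take $\ell_0$ large.

In (C1), include the idle bits in $u$, so that $a$ is a configuration. Put $f_X=e^{\eta^{|X|}-U_X}-1$, which lies in $[0,3\eta^{|X|}]$. For families $\omega$ of connected sets, define

$$\mathbb P(a,u,\omega)\propto e^{-H_\varphi(a)}\prod_{X\in\omega}f_X(a,u).\tag{D1}$$

The marginal on $(a,u)$ is the mixing measure in (C1). Given $(a,u)$, the sets $X$ belong to $\omega$ independently, each with probability at most $3\eta^{|X|}$.

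### 1. The perturbation sees only flux and ports

For a configuration $s$, let $N(s)$ be $|\mathrm ds|$ plus the number of ports on which $s=1$. The next estimate is the key step. Its cost depends on $N(s)$, however large the support of $s$ is.

**Lemma D.2 (Shift estimate).** Let $\mathcal A$ be a gauge-invariant set of configurations. If $H_\varphi(a)-H_\varphi(a+s)\ge\mathcal E$ for all $a\in\mathcal A$, then

$$\mathbb P(\mathcal A)\le e^{-\mathcal E+\kappa(N(s)+1)}.$$

*Proof.* Mark the site of one vertex of each plaquette and port counted by $N(s)$. Call $\omega$ *blind* if every connected $Y\subseteq\cup\omega$ has $|Y|<\ell$ and is at distance greater than $|Y|$ from every marked site.

We first bound the probability of blindness, given $(a,u)$. If $Y\subseteq\cup\omega$, the members of $\omega$ that meet $Y$ have total size at least $|Y|$. By Markov's inequality,

$$\mathbb P(Y\subseteq\cup\omega\mid a,u)\le\eta^{|Y|/2}\prod_{X\cap Y\ne\emptyset}\big(1+3\eta^{|X|/2}\big)\le(e\sqrt\eta)^{|Y|}.$$

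So the size condition fails with probability at most $(\ell^2+1)^3(\lambda e\sqrt\eta)^\ell$. The distance condition at one marked site fails with probability at most $\sum_{k\ge1}(2k+1)^3(\lambda e\sqrt\eta)^k$. For small $\eta$, both bounds are below $1-e^{-\kappa}$, uniformly in $\ell$.

These conditions are decreasing events in $\omega$. Under a product measure, such events are positively correlated by Harris's inequality. Therefore

$$\mathbb P(\omega\text{ is blind}\mid a,u)\ge e^{-\kappa(N(s)+1)}.\tag{D2}$$

Now let $\omega$ be blind, and let $Y$ be a component of $\cup\omega$. The smallest box containing $Y$ and the edges stored there has sides at most $|Y|<\ell$, and contains no marked site. By Lemma B.3(b), applied in each slab, $s$ has the form $\mathrm d\phi$ on these edges. Edges stored in different components have disjoint endpoints. Hence one gauge function $\phi_\omega$ satisfies $s=\mathrm d\phi_\omega$ on all edges stored in $\cup\omega$.

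Define

$$W(a)=\sum_{\phi,u,\omega}\prod_{X\in\omega}f_X(a+\mathrm d\phi,u).$$

The substitution $\phi\mapsto\phi+\phi_\omega$ shows that each blind $\omega$ contributes equally to $W(a)$ and $W(a+s)$. All contributions are nonnegative, so (D2) gives

$$W(a+s)\ge e^{-\kappa(N(s)+1)}\,W(a).$$

For gauge-invariant events, $\mathbb P(\mathcal A)$ is proportional to $\sum_{a\in\mathcal A}e^{-H_\varphi(a)}W(a)$. Thus $\mathbb P(\mathcal A)\le e^{-\mathcal E+\kappa(N(s)+1)}\,\mathbb P(\mathcal A+s)$, which proves the claim. ∎

### 2. Contours and the choice of sector

**Lemma D.3 (Peierls bound).** Distinct contours $\gamma_1,\dots,\gamma_k$ of total size $K$ all belong to $\Gamma(a)$ with probability at most $\eta^K$.

*Proof.* On this event, adding $s=\sum_is_{\gamma_i}$ removes $K$ flux plaquettes and flips at most $5bK$ ports. Apply Lemma D.2 with $\mathcal E=(J-5b)K$ and $N(s)\le(1+5b)K$. Since $\kappa\le1$, the probability is at most $e^{-(J-10b-2)K}\le\eta^K$. ∎

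Let $\mathcal G$ be the event that every test line has at most $\theta L$ covered sites.

**Lemma D.4.** With probability at least $1-e^{-\nu L}$, the event $\mathcal G$ holds and the sector is $z^*$.

*Proof.* Let $n_c$ be the number of covered sites on a given line. A contour $\gamma$ covers at most $5|\gamma|$ of them. Expanding a product over contours and using Lemma D.3,

$$\mathbb E\,e^{n_c}\le\prod_{\gamma:\,Q_\gamma\text{ meets the line}}\big(1+(e^5\eta)^{|\gamma|}\big)\le\exp\Big((L+1)\sum_{k\ge1}(\lambda e^5\eta)^k\Big)\le e^{\theta L/2}.$$

There are at most $bm$ test lines, so $\mathbb P(\mathcal G^c)\le bm\,e^{-\theta L/2}$.

Fix $z$ with $k=|z-z^*|\ge1$, and let $\mathcal A$ be the event that $\mathcal G$ holds and the sector is $z$. Adding $s=\sum_v(z_v+z_v^*)\xi_v$ changes the sector to $z^*$ and preserves the contours. It affects at most $bk$ test lines, including all those whose test $z$ fails.

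Before the shift, these lines contribute at least $(1-\theta)L\,E(z)$ to $T$. After it, they contribute at most $bk\theta L$. By (B1), the energy drops by at least

$$\big((1-\theta)\alpha_1-b\theta\big)kL\ge\tfrac34\alpha_1kL.$$

On the other hand, $N(s)+1\le bk(L+1)+1\le3bkL$. Lemma D.2 gives $\mathbb P(\mathcal A)\le e^{-\alpha_1kL/2}$. Summing over $z$, the total failure probability is at most

$$bm\,e^{-\theta L/2}+\big(1+e^{-\alpha_1L/2}\big)^{(b+1)m}-1.$$

Since $m<\sqrt L$, this is at most $e^{-\nu L}$ for large $\ell_0$. ∎

*Proof of Theorem D.1, parts 2 and 3.* A given site is covered with probability at most $\sum_{k\ge1}(\lambda\eta)^k$. Given $(a,u)$, the measurement outcomes at different sites are independent, and each differs from the underlying basis state with probability at most $\eta$. A port of slab $v$ therefore returns a value other than $z_v^*$ with probability at most

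$$e^{-\nu L}+\sum_{k\ge1}(\lambda\eta)^k+\eta\le0.05.$$

This proves part 2.

On the event of Lemma D.4, at most $L/8$ of the $L+1$ ports of a slab along one line are wrong. By Hoeffding's inequality, the majority of their measured values is $z_v^*$ with probability $1-e^{-\Omega(L)}$. A union bound over slabs proves part 3. ∎

### 3. Exponential decay of correlations

Fix regions $A,B$ at distance $r\ge2$, and draw two independent samples from (D1). The *objects* of a sample are the balls $Q_\gamma$ for $\gamma\in\Gamma$ and the sets $X\in\omega$. Their *sizes* are $|\gamma|$ and $|X|$, respectively. Objects are labelled by their sample and by the contour or set that defines them.

Form the union of $A$ with all objects of both samples. Let $\Sigma$ be the union of its components that meet $A$. Call the pair *separated* if its two sectors agree and $\operatorname{dist}(\Sigma,B)\ge2$.

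**Lemma D.5 (Replica exchange).** There is a measure-preserving involution of the separated pairs that exchanges the two values of $(a,u)$ on $A$ and fixes both values on $B$. A pair fails to be separated with probability at most $|A|e^{-r/6}+2e^{-\nu L}$.

*Proof.* In the coordinates (B3), exchange the following between the samples:

- the contours with $Q_\gamma\subseteq\Sigma$;
- the members of $\omega$ contained in $\Sigma$;
- the values of $u$ on $\Sigma$;
- the values of $\phi$ at the endpoints of edges stored in $\Sigma$.

Every object either lies in $\Sigma$ or is at distance at least two from it. Adjacent contours have intersecting balls, so the new contour families are still pairwise non-adjacent. The operation preserves $\Sigma$ and the sectors, and is therefore an involution of the separated pairs.

Because the sectors agree, (B3) shows that $(a,u)$ is exchanged on $\Sigma$ and is unchanged at distance at least two from $\Sigma$. Ports do not depend on $\phi$, so they are unchanged everywhere outside $\Sigma$. Each contour weight, each test and each factor $f_X$ is thus either exchanged or unchanged. The product weight is preserved.

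By Lemma D.4, the sectors differ with probability at most $2e^{-\nu L}$. If $\operatorname{dist}(\Sigma,B)\le1$, then a chain of distinct objects leads from $A$ to $B$ with gaps of length at most one. An object of size $k$ has diameter at most $4k$, so the total size $K$ of the chain is at least $r/6$.

After an object of size $k$, there are at most $4(4k+3)^3\lambda^{k'}$ choices for a next object of size $k'$. Hence there are at most $|A|\lambda_1^K$ chains of total size $K$, for a constant $\lambda_1=\lambda_1(b)$. By Lemma D.3 and the conditional independence of the sets in $\omega$, a given chain is present with probability at most $(3\eta)^K$. For $3\lambda_1\eta\le1/(2e)$, the sum over $K\ge r/6$ is at most $|A|e^{-r/6}$. ∎

*Proof of Theorem D.1, part 1.* Let $\|O_A\|,\|O_B\|\le1$. Let $F$ and $G$ be their expectation values in $\bigotimes_j\pi(a_j,u_j)$. These are functions of the variables on $A$ and on $B$, respectively. With primes denoting the second sample, (C1) gives

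$$2\operatorname{Cov}_\sigma(O_A,O_B)=\mathbb E\big[(F-F')(G-G')\big].$$

The involution reverses the sign of the integrand, so separated pairs contribute zero. As $r\le L$ and $\nu\le1/6$,

$$|\operatorname{Cov}_\sigma(O_A,O_B)|\le2\big(|A|e^{-r/6}+2e^{-\nu L}\big)\le6|A|e^{-\nu r}.$$

The roles of $A$ and $B$ can be exchanged, and the case $r\le1$ is trivial. ∎

*Proof of Theorem D.1, part 4.* The estimates above hold for any $U_X$ with $|U_X|\le\eta^{|X|}$. Take $U_X=0$ and discard $\omega$, so that $a$ and the idle bits are distributed according to $\sigma(H_\varphi)$.

Let $A=B_r$ and $B=\Lambda\setminus B_R$, with $R\ge r+1$. If $B$ is empty, enumerate all configurations in time $e^{\mathcal O(R^3)}$. Otherwise $R<L$. Let $\mathbb P'$ be the measure conditioned on the sector being $z^*$ and on all balls $Q_\gamma$ lying in $B_R$.

Removing contours of total size $K$ preserves this conditioning and lowers the energy by at least $(J-5b)K$. So Lemma D.3 also holds for $\mathbb P'$. The exchange in Lemma D.5 preserves the conditioning as well, since $\Sigma\subseteq B_R$ for separated pairs. Applying it to one sample from $\mathbb P$ and one from $\mathbb P'$, we find that their marginals on $A$ are within total variation distance

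$$|A|e^{-(R-r)/6}+e^{-\nu R}.$$

Trace-norm error $e^{-r'}$ is reached with $R=\mathcal O(r+r')$. Under $\mathbb P'$ all tests outside $B_R$ pass. Given $z^*$, its marginal can therefore be computed in time $e^{\mathcal O(R^3)}$ by enumerating the contours in $B_R$ and the gauge function near $A$. ∎

### 4. The reduction

*Proof of Theorem II.3.* Take $\alpha,b$ from Theorem B.2. Let $\mathcal F$ consist of the Hamiltonians $H_\varphi$ with $\varphi$ rigid and $\ell=\max\{m+1,\ell_0\}$. They have polynomial size, and they are stable by Theorem D.1(1).

Given a SAT instance, apply Theorem B.2 and build $H_\varphi$. Run the algorithm of (i) repeatedly on one port of each variable slab, stopping it at its polynomial time bound, and take the majority sign. Accept if the resulting assignment satisfies $\varphi$.

An unsatisfiable instance is never accepted. If $\varphi$ is rigid, Theorem D.1(2) shows that we recover $z^*$ with high probability. Polynomially many repetitions place SAT in $\mathsf{RP}$, or in $\mathsf{BQP}$ if the algorithm is quantum. This proves (i).

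Part (ii) follows from Theorem D.1(3), Theorem D.1(4) and Lemma A.3. ∎

**Remark D.6.** Consider the formula $(z_1)\wedge(z_1\vee z_2)\wedge(\neg z_1\vee z_2)$, and the same formula with its first clause negated. Both are $(1/2,3)$-rigid. Their Hamiltonians differ on a single test line, yet a port at distance $\ell$ from that line has magnetisation at least $0.9$ in one and at most $-0.9$ in the other. Here $\ell$ is arbitrarily large. The ground states constructed next behave in the same way.

## Appendix E: Ground states

An *$(s,f)$-perturbation* is a sum $\sum_{j,r}W_{j,r}$ of Hermitian operators, where $W_{j,r}$ acts on the ball of radius $r$ around $j$ and has norm at most $sf(r)$. Below, $f$ decays faster than every power. We use two known results.

**Theorem E.1** (a special case of [MZ13, Theorem 1]; see also [BH11]). Let $H^*$ be a sum of commuting local projectors on $\{0,\dots,L\}^2$ with a unique zero-energy state. For a rectangle $A$, let $\Pi_A$ project onto the common kernel of the terms within a fixed distance of $A$. Suppose that $\Pi_AO\Pi_A\propto\Pi_A$ for every operator $O$ on every rectangle $A$ with sides at most $\sqrt L/2$. Then for each $f$ there are constants $s_*,L_*>0$ such that, for $L\ge L_*$ and every $(s_*,f)$-perturbation $W$, the Hamiltonian $H^*+W$ has a unique ground state and gap at least $1/2$.

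The theorem is stated there on a torus. We regard the square as a torus with no terms across the seams.

**Theorem E.2** (spectral flow; [BH11, BMNS12], [MZ13, Section V]). Let $H$ be local and let $V$ be $\delta$-weak, with $\delta$ small. Suppose that $H+sV$ has a unique ground state and gap at least $\Delta'>0$ for all $s\in[0,s_0]$, where $s_0\le1$. Then for each such $s$ there is a unitary $U$ taking the ground state of $H$ to that of $H+sV$, with

$$U^\dagger(H+sV)U=H+W.$$

Here $W$ is an $(\mathcal O(\delta),f)$-perturbation, and $\|U^\dagger\mathsf Z_eU-\mathsf Z_e\|=\mathcal O(\delta)$. The function $f$ and the constants depend only on $\Delta'$ and the locality bounds.

*Proof of Theorem II.4.* **Two Hamiltonians.** Let $\varphi$ be rigid and keep only the layer $t=0$. For each non-grounded vertex $o$, let $\mathsf X_o$ flip the edges at $o$. None of these edges is frozen or a port. Define

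$$H=|\mathrm da|+T(a)+\sum_o\frac{I-\mathsf X_o}{2}+\sum_{e\text{ idle}}\frac{I-\mathsf Z_e}{2}.$$

Let $H^*$ be the same operator with $T$ replaced by $T^*$, the number of ports that differ from the bit $z_v^*$ of their slab. Only $H$ is built by the reduction.

Both operators are sums of commuting local projectors. By Lemma B.3(a) and (B1), they have the same unique zero-energy state $\psi$. It is the uniform superposition over the gauge orbit of $\sum_vz_v^*\xi_v$, with the idle qubits set to zero.

Given $a$, let $z_v$ be the value of one chosen port in slab $v$. All ports of a flat slab agree, and at most $|\mathrm da|$ slabs are not flat. Hence

$$E(z)\le T(a)+b|\mathrm da|,\qquad T^*(a)\le b|z-z^*|+b|\mathrm da|.$$

Together with (B1), this gives

$$H\ge c_0H^*,\qquad c_0=\frac{\alpha_1}{3b^2}.\tag{E1}$$

**Theorem E.1 applies to $H^*$.** This is a stabiliser Hamiltonian, and it suffices to check Pauli strings $O$ on $A$. Let $Q$ be the smallest rectangle containing $A$ and the edges stored there. Its sides are less than $\ell$. If $O$ anticommutes with a generator, then $\Pi_AO\Pi_A=0$.

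Otherwise, the bit-flip part of $O$ is a flat configuration supported in $Q$. By Lemma B.3(c), it is a product of operators $\mathsf X_o$ with $o\in Q$.

Apart from idle qubits, the diagonal part of $O$ is $(-1)^{F(a)}$ for a gauge-invariant linear functional $F$ of the edges in $Q$. By Lemma B.3(b), $F$ vanishes whenever all fluxes and ports in $Q$ vanish. It is therefore a linear combination of them. Thus $O$ is proportional to a product of nearby generators, and $\Pi_AO\Pi_A\propto\Pi_A$.

**Transfer of stability.** By (E1), $H$ has gap at least $c_0$. Suppose that $H+sV$ has gap at least $c_0/4$ on $[0,s_0]$. Fix $s$ in this interval and take $W$ from Theorem E.2. Since $\psi$ is an eigenvector of $H+W$ and $H\psi=0$, we have $W\psi=E_0\psi$ for some $E_0$.

For small $\delta$ and large $L$, Theorem E.1 applies to $H^*+tW$ for all $t\in[0,1/c_0]$. The vector $\psi$ is an eigenvector along this whole path and the gap never closes, so $\psi$ remains the ground state. By (E1),

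$$H+W\ge c_0\big(H^*+W/c_0\big)\ge E_0+\frac{c_0}{2}\big(I-|\psi\rangle\langle\psi|\big).$$

Thus a gap of $c_0/4$ on $[0,s_0]$ implies a gap of $c_0/2$ there. By continuity, the gap is at least $\Delta=c_0/2$ on all of $[0,1]$.

By Theorem E.2, every port of slab $v$ has magnetisation $(-1)^{z_v^*}+\mathcal O(\delta)$ in the ground state of $H+V$. The reduction of Appendix D now applies unchanged. ∎

**Remark E.3.** A stably gapped classical Hamiltonian is easy in every dimension. Let $a^*$ be its ground configuration. Turning on the field $\delta\sum_j|a_j^*\rangle\langle a_j^*|$ causes no level crossing, so changing $k$ sites of $a^*$ costs at least $\delta k$.

Let $a'$ minimise $H_{B_R}$, and let $n_r$ count its disagreements with $a^*$ in $B_r$. For $r\le R-2r_0$, exchange the two configurations inside $B_r$. Their total energy rises by at least $\delta n_r$, and by at most $\mathcal O(n_{r+2r_0}-n_r)$. A disagreement at the centre would therefore force $n_r$ to grow exponentially. This is impossible once $R$ exceeds a constant.

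## Appendix F: Thermal phases in two dimensions

Throughout, $D=2$, $H$ is commuting and stable, and $\sigma=\sigma(H)$. Squares are taken in $\mathbb Z^2$, with sides counted in sites, and are intersected with $\Lambda$ when used as subsystems. For a square $A$, let $\partial A$ consist of its sites within distance $2r_0$ of $\mathbb Z^2\setminus A$, and let $A^\circ=A\setminus\partial A$.

Let $\mathbb E_A$ be the normalised partial trace over $A$. We use $\|M\|_{\rm Lip}=\max_j\|M-\mathbb E_jM\|$, which agrees with the Lipschitz constant of [DMTL21] up to a factor of two. By telescoping, $\|M-\mathbb E_AM\|\le|A|\,\|M\|_{\rm Lip}$.

### 1. Markov structure and decoupling

**Lemma F.1.** Let $H_1$ be the sum of the terms meeting $A^\circ$. For any commuting local Hamiltonian:

(a) $I(A^\circ:A^c\mid\partial A)_\sigma=0$, and $\log\sigma_A+H_1$ is supported on $\partial A$.

(b) $\|\log\sigma_A\|_{\rm Lip}\le c_1$, where $c_1=2h(2r_0+1)^2$.

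*Proof.* (a) Put $H_2=H-H_1$, $M_1=\operatorname{tr}_{A^\circ}e^{-H_1}$ and $M_2=\operatorname{tr}_{A^c}e^{-H_2}$. Each of $H_1,M_1$ commutes with each of $H_2,M_2$. Up to a common normalisation,

$$\sigma_A=e^{-H_1}M_2,\qquad\sigma_{\Lambda\setminus A^\circ}=M_1e^{-H_2},\qquad\sigma_{\partial A}=M_1M_2.$$

Taking logarithms proves both claims.

(b) Let $u$ be a unitary on a site $j\in A$. The terms not meeting $j$ commute with $u$ and with the remaining terms. Hence $e^{-c_1}\sigma\le u\sigma u^\dagger\le e^{c_1}\sigma$. Take the partial trace, use operator monotonicity of the logarithm, and average over $u$. ∎

The next lemma plays the decay rate against a dimension factor, as [BH15] does in one dimension.

**Lemma F.2.** There are an integer $K\ge1$ and a function $\iota(\ell)\to0$ with the following property. If $A$ is a square of side $\ell'\ge\ell$ and $\operatorname{dist}(A,A')\ge K\ell'$, then $I(A:A')_\sigma\le\iota(\ell)$.

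*Proof.* By Lemma F.1(a), $I(A:A')=I(\partial A:A')$. Expanding in Pauli strings on $\partial A$ and applying (1),

$$\|\sigma_{\partial A\cup A'}-\sigma_{\partial A}\otimes\sigma_{A'}\|_1\le4^{q|\partial A|}\,C\,|\partial A|\,e^{-\nu K\ell'}.$$

Since $|\partial A|\le8r_0\ell'$, this is at most $e^{-\ell'}$ for large $K$. The Alicki–Fannes continuity bound for conditional entropy gives $I(\partial A:A')=\mathcal O(\ell'e^{-\ell'})$. ∎

### 2. A weak transportation cost inequality

**Proposition F.3.** For every $\eta>0$ there are $\theta>0$ and $R_1$ with the following property. If $M$ is an observable on a square $B$ of side $R\ge R_1$, and $D(\tau\|\sigma)\le\theta R^2$, then

$$|\langle M\rangle_\tau-\langle M\rangle_\sigma|\le\eta R^2\,\|M\|_{\rm Lip}.$$

*Proof.* We use integers $g$ and $\ell$, the length $k_0=\ell(2K+1)^g$, and a multiple $k$ of $k_0$. Take $R_1=k$. Cover $B$ by disjoint *cells* $Q$ of side $k$, of total area $N\in[R^2,4R^2]$.

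Tile each cell by squares of side $k_0$, and build a Sierpiński carpet in each. That is, divide the square into $(2K+1)^2$ equal parts, declare the central part a *hole*, and repeat in the other parts, for $g$ rounds in total. List all holes $A_1,A_2,\dots$ by decreasing size, and let $G$ be their union.

The holes miss a fraction $(1-(2K+1)^{-2})^g$ of the area. A hole of side $\ell'$ has $\ell'\ge\ell$ and is at distance at least $K\ell'$ from all earlier holes.

For a state $\tau$, put $\mathcal T_Q(\tau)=\sum_{A_i\subseteq Q}S(\tau_{A_i})-S(\tau_{G\cap Q})$. The chain rule and Lemma F.2 give $\sum_Q\mathcal T_Q(\sigma)\le N\iota(\ell)/\ell^2$.

Below, $o(1)$ tends to zero with $\theta$ at fixed $k$, uniformly in $R$. By Lemma A.2, the average of $\|\tau_Q-\sigma_Q\|_1$ over cells is $o(1)$. Uniform continuity of entropy in fixed dimension then gives $\sum_Q|\mathcal T_Q(\tau)-\mathcal T_Q(\sigma)|=N\,o(1)$.

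Deleting the terms that cross cell boundaries produces a Gibbs state that is a product over cells. Among product states, the product of the marginals minimises the relative entropy. So data processing and (A1) give

$$D\Big(\tau_G\Big\|\bigotimes_Q\tau_{G\cap Q}\Big)\le\theta N+\mathcal O(N/k).$$

Adding these estimates,

$$\mathcal T:=\sum_iI(A_i:A_{<i})_\tau\le N\Big(\frac{\iota(\ell)}{\ell^2}+\mathcal O(1/k)+o(1)\Big).$$

We finish with the telescoping argument behind Marton's inequality [DMTL21]. Assume $\|M\|_{\rm Lip}\le1$, and set $M'=\mathbb E_{B\setminus G}M$ and $\pi=\bigotimes_i\sigma_{A_i}$. Then

$$\tau_G-\pi=\sum_i\big(\tau_{A_{\le i}}-\tau_{A_{<i}}\otimes\sigma_{A_i}\big)\otimes\pi_{A_{>i}}.$$

The $i$-th summand has zero partial trace over $A_i$. When pairing it with $M'$, we may therefore replace $M'$ by $M'-\mathbb E_{A_i}M'$, which has norm at most $|A_i|$. Pinsker's inequality and Cauchy–Schwarz, with $\sum_i|A_i|^2\le k_0^2N$, yield

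$$|\langle M\rangle_\tau-\langle M'\rangle_\pi|\le|B\setminus G|+k_0\sqrt{2N\mathcal T}+\sum_i|A_i|\,\|\tau_{A_i}-\sigma_{A_i}\|_1.$$

Divided by $N$, the right-hand side is at most

$$\big(1-(2K+1)^{-2}\big)^g+\sqrt{2(2K+1)^{2g}\iota(\ell)+\mathcal O(k_0^2/k)+o(1)}+o(1).$$

Choose $g$, then $\ell$, then $k$, then $\theta$, to make this at most $\eta/8$. The same bound holds with $\sigma$ in place of $\tau$, and the claim follows. ∎

### 3. Local indistinguishability

*Proof of Theorem II.5.* Let $\rho$ be the Gibbs state obtained by deleting the terms that meet both $B_{4R}$ and its complement. Its marginal on $B_{4R}$ is that of $\sigma(H_{B_{4R}})$. Fix an observable $O$ on $B_R$ with $\|O\|\le1$, and put $A=B_{2R}$.

**Boundary conditions.** Let $\mathcal M$ be the $*$-algebra generated by the operators on $A^\circ$ and the terms meeting $A^\circ$. All other terms commute with $\mathcal M$. Its minimal central projections $\Pi_i$ are supported on $\partial A$ and commute with $\sigma$ and $\rho$.

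If $H_2$ is any sum of the other terms, then $Y\mapsto\operatorname{tr}[Ye^{-H_2}]$ is tracial on the full matrix algebra $\Pi_i\mathcal M$, and hence proportional to the trace there. Conditioned on $\Pi_i$, both states therefore give $O$ the same value,

$$o_i=\frac{\operatorname{tr}[\Pi_iOe^{-H_1}]}{\operatorname{tr}[\Pi_ie^{-H_1}]}.$$

Apply (1) to $O$ and $\sum_i\operatorname{sign}(o_i-\langle O\rangle_\sigma)\,\Pi_i$. For large $R$,

$$\sum_i\langle\Pi_i\rangle_\sigma\,|o_i-\langle O\rangle_\sigma|\le C(2R+1)^2e^{-\nu(R-2r_0)}\le e^{-3\nu R/4}.$$

Let $\Pi$ be the sum of the $\Pi_i$ with $|o_i-\langle O\rangle_\sigma|>e^{-\nu R/4}$. Then

$$\langle\Pi\rangle_\sigma\le e^{-\nu R/2},\qquad|\langle O\rangle_\rho-\langle O\rangle_\sigma|\le e^{-\nu R/4}+2\langle\Pi\rangle_\rho.$$

It remains to show that $\langle\Pi\rangle_\rho\le e^{-\nu R/4}$.

**The log-likelihood ratio.** Suppose otherwise, and let $\tau=\Pi\rho/\langle\Pi\rangle_\rho$. Then $D(\tau\|\rho)\le\nu R/4$, so $D(\tau\|\sigma)=\mathcal O(R)$ by (A1). Following the idea of [PW16], we use log-likelihoods as Lipschitz observables. For $2R\le s\le4R$, set

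$$\mathcal L_s=\log\rho_{B_s}-\log\sigma_{B_s}.$$

Since $\langle\Pi\rangle_\tau=1$, data processing gives

$$\frac{\nu R}{2}\le D(\tau_{B_s}\|\sigma_{B_s})=D(\tau_{B_s}\|\rho_{B_s})+\langle\mathcal L_s\rangle_\tau\le\frac{\nu R}{4}+\langle\mathcal L_s\rangle_\tau.$$

Also $\langle\mathcal L_s\rangle_\sigma=-D(\sigma_{B_s}\|\rho_{B_s})\le0$. Hence $M=\sum_s\mathcal L_s$ satisfies

$$\langle M\rangle_\tau-\langle M\rangle_\sigma\ge\nu R^2/2.$$

By Lemma F.1, $\mathcal L_s$ is supported on $\partial B_s$ and has Lipschitz constant at most $2c_1$. Each site lies in at most $2r_0$ of these boundaries, so $\|M\|_{\rm Lip}\le4r_0c_1$. For large $R$, this contradicts Proposition F.3 on $B_{4R}$ with a sufficiently small $\eta$.

This proves the trace-norm bound. Diagonalising $H_{B_{4R}}$ takes time $e^{\mathcal O(R^2)}$, so Lemma A.3 gives the prediction algorithm. ∎
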